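# A SHORT PROOF OF THE VANISHING VARIANCE CRITERION FOR DRIFT ACCELERATED DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Franke, Hwang, Ouled Said and Pai showed that a growing equilibrium preserving drift sends the asymptotic variance of a Langevin diffusion to zero, uniformly on the $\mathcal L^2$ unit ball, exactly when the drift has no nonconstant first integral in the first order Sobolev space. Their theorem holds on compact connected manifolds and, under growth conditions on the potential and the drift, on $\mathbb R^d$. We give one short proof for both cases. It uses the weak form of the Poisson equation and a compact embedding, and no spectral theory.

*Mathematics Subject Classification.* Primary 60J60; Secondary 60J35, 35B25.

*Key words and phrases.* Asymptotic variance, large incompressible drift, first integral, Poisson equation.

## INTRODUCTION

A drift $cb$ which preserves the equilibrium of a Langevin diffusion lowers the asymptotic variance of its time averages. Hwang, Normand and Wu (2015) and Duncan, Lelièvre and Pavliotis (2016) computed the limit as $|c|\to\infty$ for a fixed observable (see [8] and [5]). Franke, Hwang, Ouled Said and Pai (2021) then proved that the worst asymptotic variance over the unit ball tends to zero if and only if $b\cdot\nabla$ has trivial kernel in the mean zero Sobolev space $\mathcal H^1$ (see [7], Theorems 2.4 and 2.9). They treat compact manifolds, and $\mathbb R^d$ under the conditions (A1)–(A3) recalled in Section 2.2. Their result is the counterpart, for time averages, of the relaxation criterion of Constantin, Kiselev, Ryzhik and Zlatoš (2008) (see [4]).

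In this note we prove both theorems, with no additional hypothesis, by inserting three test functions into the Poisson equation. The solution itself gives a bound which does not depend on $c$. A first integral gives a lower bound for the variance. An arbitrary fixed function shows that limits of solutions are first integrals. The first and third steps are adapted from the work of Berestycki, Hamel and Nadirashvili (2005) on principal eigenvalues (see [1]). The point of this note is that, when applied to the Poisson equation, they allow the observable to vary with $c$. Uniformity then needs no separate argument.

## 1. MATHEMATICAL SETTING

Let $M$ be either $\mathbb R^d$ or a smooth compact connected Riemannian manifold without boundary. Let $U$ be a $\mathcal C^2$ function such that $d\pi=e^{-U}dx$ is a probability measure, and let $b$ be a $\mathcal C^1$ vector field with $\operatorname{div}(be^{-U})=0$. For $c\in\mathbb R$ put
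$$L=\Delta-\nabla U\cdot\nabla,\qquad L_{cb}=L+c\,b\cdot\nabla .$$
Functions are real valued; Remark 2 covers the complex case. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L^2(\pi)$, also for vector fields.

Let $\mathcal W$ be the space of $u\in\mathcal L^2(\pi)$ whose weak gradient is in $\mathcal L^2(\pi)$, normed by $\|u\|+\|\nabla u\|$. As usual $\mathcal C_c^\infty(M)$ is dense in $\mathcal W$: on $\mathbb R^d$, multiply by a cutoff $\chi(x/R)$, let $R\to\infty$, and mollify. We set
$$\mathcal H=\Big\{f\in\mathcal L^2(\pi):\int f\,d\pi=0\Big\},\qquad \mathcal B=\{f\in\mathcal H:\|f\|\le1\},\qquad \mathcal H^1=\mathcal H\cap\mathcal W,$$
together with $\langle u,v\rangle_1=\langle\nabla u,\nabla v\rangle$ and $\|u\|_1=\|\nabla u\|$. The mean zero first integrals of $b$ form the space
$$\mathcal N=\mathcal H^1\cap\ker(b\cdot\nabla)=\{h\in\mathcal H^1: b\cdot\nabla h=0\text{ a.e.}\}.$$

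We work under the following two conditions, which are verified in Section 2 for both situations considered in [7].

**(B)** There is a constant $K$ such that $\|vb\|\le K(\|v\|+\|\nabla v\|)$ for all $v\in\mathcal W$.

**(C)** The embedding $\mathcal W\subset\mathcal L^2(\pi)$ is compact.

Condition (C) gives a Poincaré inequality $\|u\|\le C_P\|u\|_1$ on $\mathcal H^1$. Indeed, a sequence with $\|u_n\|=1$ and $\|u_n\|_1\to0$ would accumulate at a constant of mean zero and norm one. Hence $(\mathcal H^1,\langle\cdot,\cdot\rangle_1)$ is a Hilbert space, compactly embedded in $\mathcal H$.

By (B) and the Cauchy–Schwarz inequality, the bilinear form
$$a(u,v)=\int (b\cdot\nabla u)\,v\,d\pi$$
is continuous on $\mathcal W\times\mathcal W$. It is antisymmetric, since $a(u,v)+a(v,u)=\int be^{-U}\cdot\nabla(uv)\,dx=0$ for $u,v$ in the dense subspace $\mathcal C_c^\infty(M)$.

For $f\in\mathcal H$, a function $g\in\mathcal H^1$ solves the Poisson equation $L_{cb}g=-f$ in the sense of distributions if and only if
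$$\langle g,v\rangle_1-c\,a(g,v)=\langle f,v\rangle\qquad\text{for all }v\in\mathcal W. \tag{1}$$
There is exactly one such $g$. The left side of (1) is a continuous bilinear form on $\mathcal H^1$ which equals $\|g\|_1^2$ when $v=g$. So the Lax–Milgram lemma gives a unique $g$ satisfying (1) for all $v\in\mathcal H^1$. For $v=1$ both sides vanish, because $a(g,1)=-a(1,g)=0$.

As in [7], the asymptotic variance of $f$ is $\sigma^2_{cb}(f)=2\langle f,g\rangle$. Its role in the central limit theorem for the diffusion is explained in [2] and [8], and is not needed here. The choice $v=g$ in (1) gives the familiar energy identity
$$\sigma_{cb}^2(f)=2\langle f,g\rangle=2\|g\|_1^2. \tag{2}$$

**Remark 1 :** In [7] the space $\mathcal H^1$ is described through eigenfunction expansions, as the mean zero form domain of $L$. This is the space above. The solution of the Poisson equation used there belongs to $\mathcal H^1$, so by uniqueness it is our $g$.

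Let us recall the existing proofs. The one in [7] follows Bhattacharya, Gupta and Walker (1989) (see [3]) and diagonalizes the operator $iL^{-1}b\cdot\nabla$ on $\mathcal H^1$. This operator is shown to be compact in the manifold case and essentially self-adjoint on $\mathbb R^d$. In each case a spectral formula for $\sigma^2_{cb}(f)$ yields the pointwise limit, continuity in $f$ and monotonicity in $|c|$. Dini's theorem then gives uniformity.

Sznitman and Widmayer (2026) proved, in an abstract framework, that $\inf\{\|L_{cb}u\|:\|u\|=1\}$ tends to infinity if and only if $\mathcal N=\{0\}$, where $u$ runs over the mean zero functions in the domain (see [9], Theorem 1.3). By (2) and the Poincaré inequality, this is equivalent to the variance criterion wherever their framework applies. They assume
$$\|b\cdot\nabla u\|\le C\|u\|_1\qquad\text{and}\qquad|\langle Lu,b\cdot\nabla u\rangle|\le C\|u\|_1^2,$$
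and the first bound excludes unbounded drifts. In one direction they derive two second order estimates for a minimizer, and conclude by a weak compactness step like the one below. In the other direction they use semigroup estimates from [4]. The compactness step also appears in Feng, Li, Liu and Xu (2026), for the spectral gap in weighted spaces (see [6]).

The proof below starts from (1) and (2). It involves no spectral decomposition, no second order estimate and no semigroup.

## 2. MAIN RESULTS

### 2.1. The criterion and the case of a compact manifold

**Theorem 2.1.** *Assume* (B) *and* (C). *The following statements are equivalent:*

- i) $\displaystyle\lim_{|c|\to\infty}\ \sup_{f\in\mathcal B}\sigma^2_{cb}(f)=0$;
- ii) $\displaystyle\lim_{|c|\to\infty}\sigma^2_{cb}(f)=0$ *for every* $f\in\mathcal H$;
- iii) $\mathcal H^1\cap\ker(b\cdot\nabla)=\{0\}$.

*Proof.* By homogeneity, (i) implies (ii).

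(ii) $\Rightarrow$ (iii). Let $h\in\mathcal N$ and take $f=v=h$ in (1). Since $a(g,h)=-a(h,g)=0$, we get $\|h\|^2=\langle g,h\rangle_1$. By the Cauchy–Schwarz inequality and (2),
$$\|h\|^4\le\tfrac12\,\sigma_{cb}^2(h)\,\|h\|_1^2\qquad\text{for every }c. \tag{3}$$
Letting $|c|\to\infty$ gives $h=0$.

(iii) $\Rightarrow$ (i). Take any sequences $|c_n|\to\infty$ and $f_n\in\mathcal B$. It suffices to show that $\sigma^2_{c_nb}(f_n)\to0$ along a subsequence. By (2), the corresponding solutions $g_n$ satisfy
$$\|g_n\|_1^2\le\|g_n\|\le C_P\|g_n\|_1, \tag{4}$$
so they are bounded in $\mathcal H^1$. By (C), along a subsequence they converge to some $h$, weakly in $\mathcal H^1$ and strongly in $\mathcal H$. Dividing (1) by $c_n$, we find for each $v\in\mathcal C_c^\infty(M)$
$$a(h,v)=\lim_{n}a(g_n,v)=\lim_n\frac{\langle g_n,v\rangle_1-\langle f_n,v\rangle}{c_n}=0 .$$
Thus $b\cdot\nabla h=0$, and (iii) gives $h=0$. Therefore $0\le\sigma^2_{c_nb}(f_n)\le2\|g_n\|\to0$. $\square$

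The next statement contains Theorem 2.4 and Corollary 2.2 of [7].

**Corollary 2.2.** *If $M$ is compact, then* (i), (ii) *and* (iii) *are equivalent.*

*Proof.* Both $b$ and $U$ are bounded. So (B) is immediate, and (C) is Rellich's theorem. $\square$

### 2.2. The case of a possibly unbounded drift on $\mathbb R^d$

For $M=\mathbb R^d$, the hypotheses of [7], which come from [8], are the following.

**(A1)** For every $\varepsilon>0$ there is $c_\varepsilon$ with $|b\cdot\nabla U|+|D^2U|\le\varepsilon|\nabla U|^2+c_\varepsilon$.

**(A2)** $|b|\le k(|\nabla U|+1)$ for some constant $k$.

**(A3)** $|\nabla U(x)|\to\infty$ as $|x|\to\infty$.

The next lemma is known (see [8], Lemmas 3.3 and 3.4). We include a proof, since one integration by parts gives both conclusions.

**Lemma 2.3.** *Conditions* (A1), (A2), (A3) *imply* (B) *and* (C).

*Proof.* By (A1) there is a constant $C$ with $\Delta U\le\frac14|\nabla U|^2+C$. For $v\in\mathcal C_c^\infty(\mathbb R^d)$, expand the square below and integrate the cross term $-2\nabla(v^2)\cdot\nabla U$ by parts:
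$$0\le\|2\nabla v-v\nabla U\|^2=4\|\nabla v\|^2+\int\big(2\Delta U-|\nabla U|^2\big)v^2\,d\pi .$$
It follows that
$$\|v\nabla U\|^2\le8\|\nabla v\|^2+4C\|v\|^2. \tag{5}$$
By density and Fatou's lemma, (5) holds for all $v\in\mathcal W$. Together with (A2) this gives (B).

Now let $(v_n)$ be bounded in $\mathcal W$. By Rellich's theorem and a diagonal argument, a subsequence converges in $\mathcal L^2$ on every ball. By (5) and (A3),
$$\sup_n\int_{|x|>R}v_n^2\,d\pi\le\frac{\sup_n\|v_n\nabla U\|^2}{\inf_{|x|>R}|\nabla U|^2}\longrightarrow0\qquad\text{as }R\to\infty .$$
So the subsequence converges in $\mathcal L^2(\pi)$, which is (C). $\square$

This yields Theorem 2.9 of [7].

**Corollary 2.4.** *If $M=\mathbb R^d$ and* (A1), (A2), (A3) *hold, then* (i), (ii) *and* (iii) *are equivalent.*

*Proof.* Apply Lemma 2.3 and Theorem 2.1. $\square$

### 2.3. The value of the limit

The proof of the theorems of [7] is now complete. We add that the same argument identifies the limit when first integrals exist. Let $\|L_{cb}^{-1}\|$ denote the operator norm on $\mathcal H$ of the map $f\mapsto g$ defined by (1), and let
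$$\kappa=\sup\{\|h\|^2:h\in\mathcal N,\ \|h\|_1\le1\}.$$

**Proposition 2.5.** *Assume* (B) *and* (C). *Then*
$$\kappa\le\tfrac12\sup_{f\in\mathcal B}\sigma^2_{cb}(f)\le\|L_{cb}^{-1}\|\qquad\text{for every }c,$$
*and the last two quantities converge to $\kappa$ as $|c|\to\infty$.*

*Proof.* The first inequality follows from (3), and the second from (2). Let $\ell=\limsup_{|c|\to\infty}\|L_{cb}^{-1}\|$, and choose $|c_n|\to\infty$ and $f_n\in\mathcal B$ with $\|g_n\|\to\ell$. The proof of Theorem 2.1 produces, before (iii) is used, a subsequential limit $h\in\mathcal N$. Strong convergence gives $\|h\|=\ell$. Weak convergence and (4) give $\|h\|_1^2\le\liminf_n\|g_n\|_1^2\le\ell$. Hence $\ell^2\le\kappa\|h\|_1^2\le\kappa\ell$, and so $\ell\le\kappa$. $\square$

Since $\kappa=0$ exactly when $\mathcal N=\{0\}$, this also gives the singular value criterion of [9] for the operators $L_{cb}$, under (B) and (C) alone.

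**Remark 2 :** The spaces in [7] consist of complex valued functions, which changes nothing. Since $b$ is real, the complex kernel is $\mathcal N+i\mathcal N$. For $f=f_1+if_2$ the variance is $2\operatorname{Re}\langle f,g\rangle=\sigma^2_{cb}(f_1)+\sigma^2_{cb}(f_2)$, while $\|f\|^2=\|f_1\|^2+\|f_2\|^2$. So its suprema over the real and complex unit balls coincide.
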